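# When Do the Weights of SVM+ Change the Learning Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lapin, Hein and Schiele showed that SVM+, the standard algorithm for learning with privileged information, is a weighted SVM whose weights favor hard examples. We ask whether these weights fade as the sample grows, and whether they change the classifier learned in the limit. Both questions are governed by the fraction $\kappa$ of residual degrees of freedom of the privileged kernel matrix. The worst-case limiting excess error of SVM+ lies between two constant multiples of $\kappa$, the upper one evaluated at a slightly larger sample size. Hence SVM+ is Bayes consistent for every teacher only if its correcting function spends $n-o(n)$ degrees of freedom on $n$ examples. For a Gaussian kernel on one privileged feature, the threshold for the hyper-parameters is $\gamma/C=n^{-(1+o(1))n}$. With $o(n)$ degrees of freedom and noisy labels, corrupting an arbitrarily small fraction of the privileged features can make SVM+ converge to essentially any prescribed classifier that is better than chance.

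## 1 Introduction: induced weights, consistency, and degrees of freedom

In learning using privileged information (Vapnik & Vashist, 2009), a teacher attaches extra features to each training example. The SVM+ algorithm uses them to replace the $n$ free slack variables of the SVM with the values of a single correcting function. The intended benefit is that a correcting function of small capacity is easier to estimate than $n$ unrelated numbers.

Lapin et al. (2014) gave another description of the algorithm. Every SVM+ solution also solves a weighted SVM (WSVM), with weights read off from the dual variables, and the weighted average loss is never below the plain average. The same paper proposes weights of its own, built from class probabilities. For those weights it checks that the Bayes classifier is preserved, and it explains how to make them decay to one.

We put the same two questions to the weights that SVM+ chooses. *Do they become uniform as the sample grows? If not, do they preserve the Bayes classifier?*

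One might expect a positive answer whenever both kernels are universal and both regularizers vanish at the usual rates. This is false. The correcting function has to dominate the loss at every training point, so it cannot average out the part of the loss that the privileged features fail to explain. It must either fit that part or pay for its upper envelope. We measure the resulting bias by the number of directions that the correcting function cannot afford to fit.

### 1.1 Our contributions

Let $\kappa$ be the fraction of degrees of freedom left unused by ridge regression on the privileged features, with ridge $\gamma/C$.

- We prove a finite-sample oracle inequality for SVM+ that holds for every distribution and correcting kernel. It adds a term linear in $\kappa$ to the usual SVM bound. The weights are within $O(\sqrt\kappa)$ of uniform.

- We prove a lower bound that is also linear in $\kappa$. It concerns the classification error and survives any tuning of $C$ and any increase of $\gamma/C$. In the hard example, the privileged features determine the label.

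- We locate the consistency threshold for $d$ privileged features. For the Gaussian kernel it is $\log(C/\gamma)\sim d^{-1}(d!\,n)^{1/d}\log n$, including the constant. For a Sobolev kernel of order $s$, the necessary and sufficient condition is $\gamma/C=o(n^{1-2s/d})$.

- We study the limit when $o(n)$ degrees of freedom are used, as happens for the Gaussian kernel with any polynomial schedule. A teacher who knows the label can drive SVM+ to the majority class. A teacher who is almost always exact can drive it to a classifier of their choice.

### 1.2 Related work

The closest work is Lapin et al. (2014), whose reduction to the WSVM is the starting point of our upper bound. They also observe that SVM+ becomes the SVM when $\gamma=0$ and the privileged features have rank $n$. This is the endpoint $\kappa=0$ of our results.

Vapnik & Vashist (2009) and Pechyony & Vapnik (2010) give conditions for fast rates with a good teacher and a small correcting class. Sharoni & Sabato (2023) correct a VC dimension claim in the latter paper. They show that the worst-case guarantee of privileged empirical risk minimization improves on the ordinary one only if the correcting class is small. For SVM+, we find that consistency imposes the opposite requirement. Bokov et al. (2026) give a PAC-Bayesian measure of the value of privileged information. Serra-Toro et al. (2014) and Provodin et al. (2024) question the source of reported empirical gains. Consistency of the ordinary SVM is classical (Zhang, 2004; Steinwart & Christmann, 2008), but we know of no earlier characterization for SVM+.

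Bounding a loss from above by a kernel function is dual to a distributionally robust problem (Zhu et al., 2021; see also Staib & Jegelka, 2019), and our inequality (A.3) is an instance of this duality. It is also known that emphasizing large losses affects calibration (Fan et al., 2017). What is new here is the two-sided relation to the spectrum of the kernel matrix. Our proofs use an exchangeability argument for leverage scores in the spirit of Cohen et al. (2015), and integration by parts as in Stein (1981).

### 1.3 Organization

Section 2 fixes the notation. Section 3 contains the two bounds and the thresholds. Section 4 treats small correcting spaces, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The setting and notation

The input space $\mathcal X$ and the privileged space $\mathcal U$ are compact metric spaces, and $\mathcal X$ has at least two points. The sample $(x_i,u_i,y_i)_{i=1}^n$ is drawn i.i.d. from a distribution $P$ on $\mathcal X\times\mathcal U\times\{-1,1\}$. We write $\pi$ for the law of $U$.

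The kernels $k$ on $\mathcal X$ and $\tilde k$ on $\mathcal U$ are continuous, bounded by one, and independent of $n$. Their Hilbert spaces are $\mathcal H$ and $\tilde{\mathcal H}$, and $\tilde K_{ij}=\tilde k(u_i,u_j)$. A kernel is *universal* if its space is dense in the continuous functions.

Let $\ell(t)=[1-t]_+$ and $L(f)=\mathbb E\,\ell(Yf(X))$. Let $R(f)=P(\operatorname{sign}f(X)\ne Y)$, with $\operatorname{sign}0=1$. The infima of $L$ and $R$ over measurable $f$ are $L^*$ and $R^*$. We write $\bar f$ for $f$ clipped to $[-1,1]$. The inequality of Zhang (2004) gives

$$R(f)-R^*\le L(\bar f)-L^*. \tag{2.1}$$

### 2.2 The SVM+ problem and its weights

Let $f=w+b$ and $\xi=\tilde w+\tilde b$, where $w\in\mathcal H$, $\tilde w\in\tilde{\mathcal H}$ and $b,\tilde b\in\mathbb R$. For $C,\gamma>0$ put $r=\gamma/C$. After division by $C$, the SVM+ problem is

$$\min_{f,\xi}\ J(f,\xi)=\frac{\|w\|^2}{2C}+\frac r2\|\tilde w\|^2+\sum_{i=1}^n\xi(u_i)\quad\text{s.t.}\quad \xi(u_i)\ge\ell(y_if(x_i))\ \ \forall i. \tag{2.2}$$

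We denote a measurably chosen solution by $(f_n,\xi_n)$.

Let $\alpha_i$ and $\beta_i$ be the multipliers of the constraints $\xi(u_i)\ge1-y_if(x_i)$ and $\xi(u_i)\ge0$ in the undivided problem. The *SVM+ weights* are $c_i=\alpha_i+\beta_i$, and their average is $C$. Lapin et al. (2014) proved that

$$f_n\ \text{ minimizes }\ \tfrac12\|w\|^2+\sum_i c_i\,\ell(y_if(x_i)). \tag{2.3}$$

A schedule $(C_n,\gamma_n)$ is *standard* if $C_n\to0$ and $nC_n\to\infty$. The ordinary SVM with a universal kernel is consistent under these conditions. We write $r_n=\gamma_n/C_n$.

### 2.3 Residual degrees of freedom

Kernel ridge regression on $u_1,\dots,u_n$ with ridge $r$ has $\mathrm{df}=\operatorname{tr}\tilde K(\tilde K+rI)^{-1}$ degrees of freedom (Hastie & Tibshirani, 1990).

**Definition 1.** With $A=\tilde K/r$, the *residual fraction* is

$$\kappa(n,r)=\frac1n\,\mathbb E\operatorname{tr}(I+A)^{-1}=1-\frac{\mathbb E\,\mathrm{df}}n.$$

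For $\delta\in(0,1]$, let $\kappa_\delta(n,r)=\kappa(n+2\lceil\delta n\rceil,r)$.

The residual fraction depends on $P$ only through $\pi$. It can be estimated from $\tilde K$ before training, without inputs or labels.

## 3 Relation between the weights and the degrees of freedom

### 3.1 Few residual degrees of freedom force uniform weights

The relative deviation $v=c/C-\mathbf 1$ of the weights belongs to

$$\mathcal D=\{v\in\mathbb R^n:\ v\ge-\mathbf 1,\ \mathbf 1^\top v=0\},$$

and the dual problem penalizes it through $v^\top Av$. For an arbitrary matrix, a small value of $\operatorname{tr}(I+A)^{-1}$ does not control $v$, since one null vector with entries $\pm1$ allows every weight to move. The following lemma rules this out for a random sample.

**Lemma 1.** For all $\delta,\lambda\in(0,1]$,

$$\mathbb E\max_{v\in\mathcal D}\big(\|v\|_1-\lambda\,v^\top Av\big)\le\frac{216\,n}{\lambda\delta^2}\,\kappa_\delta(n,r).$$

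Combining the lemma with (2.3) gives an oracle inequality. Neither kernel needs to be universal.

**Theorem 1.** Let $C,\gamma>0$, $\delta\in(0,1]$ and $\Delta=216\,\delta^{-2}\kappa_\delta(n,\gamma/C)$. For every $P$,

$$\mathbb E\,\frac1n\sum_{i=1}^n\Big|\frac{c_i}C-1\Big|\le3\sqrt\Delta. \tag{3.1}$$

Moreover, for every $f_0=w_0+b_0$ with $|f_0|\le1$,

$$\mathbb E R(f_n)-R^*\le L(f_0)-L^*+\frac{\|w_0\|^2}{2nC}+6\sqrt C+\frac2{\sqrt n}+\Delta. \tag{3.2}$$

In (3.2), $\Delta$ may be replaced by the left side of (3.1).

### 3.2 When do the weights change the Bayes classifier?

In the other direction, residual degrees of freedom allow bounded weights to correlate with random noise at small cost.

**Lemma 2.** Let $A$ be any positive semidefinite $n\times n$ matrix, and let $\mathcal V\subseteq\mathbb R^n$ be a subspace of codimension at most two. Define

$$F(t)=\max\big\{t^\top v-\tfrac12v^\top Av:\ v\in\mathcal V,\ \|v\|_\infty\le1\big\}.$$

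If $\sigma$ is uniform on $\{-1,1\}^n$, then $\mathbb EF(\sigma)\ge\frac19\big(\operatorname{tr}(I+A)^{-1}-2\big)$.

Such weights can cancel the evidence that the inputs carry about the labels.

**Theorem 2.** Let $\pi$ have no atoms and let $0<\kappa_0<1$. There is a distribution $P$ with privileged marginal $\pi$, under which $Y$ is a function of $U$, with the following property. Let $k$ be any kernel, let $\tilde k$ be universal, and let $n\to\infty$ along a sequence on which $\kappa(n,r_n)\ge\kappa_0$. With probability tending to one, simultaneously for all $C>0$ and $\gamma\ge r_nC$, every SVM+ solution satisfies

$$R(f)-R^*\ge\kappa_0/800.$$

Since the statement is simultaneous, choosing $C$ and $\gamma$ on a validation set within this range does not help. Since $P$ does not depend on the kernels, neither does choosing among finitely many kernels that satisfy the hypothesis. For a standard schedule and universal $k$, the last sentence of Theorem 1 shows that the weights stay away from uniform.

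### 3.3 The worst-case excess error

For a given schedule, define

$$\mathcal E=\sup_P\ \limsup_{n\to\infty}\big(\mathbb ER(f_n)-R^*\big),$$

where $P$ ranges over all distributions with privileged marginal $\pi$. Thus $\mathcal E=0$ means that SVM+ is consistent however the privileged features are related to the examples. The two theorems give our main result.

**Corollary 1.** Let both kernels be universal, let $\pi$ have no atoms, and let the schedule be standard. For every $\delta\in(0,1]$,

$$\frac1{800}\limsup_n\kappa(n,r_n)\ \le\ \mathcal E\ \le\ \frac{216}{\delta^2}\limsup_n\kappa_\delta(n,r_n).$$

*Proof.* The lower bound follows from Theorem 2. For the upper bound, let $n\to\infty$ in (3.2). Universality of $k$ then makes $L(f_0)-L^*$ arbitrarily small. ∎

It is therefore necessary for consistency that the correcting function can nearly interpolate $n$ examples. It is sufficient that it can nearly interpolate $1.01n$ examples. In particular, $\mathcal E=0$ is incompatible with a correcting space of small capacity.

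### 3.4 How small must γ be?

For the two usual kernel families, the difference between these sample sizes does not affect the threshold.

**Theorem 3.** Let $\mathcal U=[0,1]^d$, let $\pi$ have a bounded density, let $k$ be universal, and let the schedule be standard.

1. Let $\tilde k(u,u')=\exp(-|u-u'|^2/2\rho^2)$, and put
$$\Lambda_n=\frac1d\,(d!\,n)^{1/d}\log n,\qquad a^*=\liminf_n\frac{\log(1/r_n)}{\Lambda_n}.$$
If $a^*>1$, then $\mathcal E=0$. If $a^*<1$, then $\mathcal E>0$. If $\log(1/r_n)\le o(\Lambda_n)$, then $\kappa(n,r_n)\to1$, and this last statement holds for every $\pi$ with bounded support in $\mathbb R^d$.

2. Let $\tilde{\mathcal H}$ be the Sobolev space $H^s([0,1]^d)$, $s>d/2$, with an equivalent norm, as for a Matérn kernel. Then
$$\mathcal E=0\iff r_n=o(n^{1-2s/d}).$$
If $r_n/n^{1-2s/d}\to\infty$, then $\kappa(n,r_n)\to1$.

The Gaussian threshold depends on neither the bandwidth nor the density. For $d=1$ we have $\Lambda_n=n\log n$, so on the logarithmic scale $\gamma/C$ must be as small as $1/n!$.

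## 4 What does SVM+ learn instead?

Throughout this section both kernels are universal, the schedule is standard, and

$$\kappa(n,r_n)\to1,\qquad r_n=o(n). \tag{4.1}$$

The first condition says that $o(n)$ degrees of freedom are used. The second says that any fixed correcting function is eventually affordable. With a Gaussian correcting kernel, an example is $C_n=n^{-1/2}$ and $\gamma_n=n^{-a}$, for any $a\ge0$.

### 4.1 The limiting weights preserve only the privileged marginal

Let $\mathcal Q$ be the set of bounded measurable functions $q(x,u,y)\ge0$ with $\mathbb E[q\mid U]=1$. These are the bounded re-weightings of $P$ that leave $\pi$ unchanged. For measurable $f:\mathcal X\to[-1,1]$, let

$$L_q(f)=\mathbb E\big[q\,\ell(Yf(X))\big],\qquad L_+(f)=\sup_{q\in\mathcal Q}L_q(f).$$

Thus $L_+$ charges each value of $U$ the largest loss that can occur with it. The population value of SVM+ is

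$$\tau=\inf\big\{\mathbb E\,\xi(U):\ f,\xi\text{ continuous},\ \xi(U)\ge\ell(Yf(X))\text{ a.s.}\big\}.$$

**Theorem 4.** For every $q\in\mathcal Q$,

$$\limsup_n\mathbb EL_q(\bar f_n)\le\tau.$$

Hence every weak limit point $f$ of $\mathbb E\bar f_n$ in $L^2(P_X)$ satisfies $L_+(f)\le\tau$. If a classifier $g:\mathcal X\to\{-1,1\}$ is, up to null sets, the only $[-1,1]$-valued function with $L_+\le\tau$, then SVM+ *converges to* $g$:

$$\mathbb E\,P_X(\operatorname{sign}f_n\ne g)\to0.$$

On finite spaces $\tau=\min L_+$, and the limit problem has a familiar form. Join $u$ and $u'$ whenever some input can occur with both $(u,+1)$ and $(u',-1)$. Eliminating $f$ leaves the constraints $\xi\ge0$ and $\xi(u)+\xi(u')\ge2$ on each edge. So $\tau/2$ is the $\pi$-weighted fractional vertex cover number of this graph. An edge counts in full however small its probability, which explains the next two results.

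### 4.2 A teacher who knows the label

**Corollary 2.** Suppose that $0<P(Y=1\mid X)<1$ a.s. and $P(Y=1)>\frac12$. Let $U$ be independent of $X$ given $Y$, and let the two class-conditional laws of $U$ have disjoint supports. Then SVM+ converges to the constant classifier $+1$.

Here the classes are perfectly separated in the privileged space. Yet the limiting error of SVM+ can be arbitrarily close to $\frac12$ while that of the SVM is arbitrarily close to $0$.

### 4.3 A teacher who is rarely wrong

Let $\mathcal U=\mathcal X\times\{-1,1\}$, and consider a teacher who describes each example completely, $U=(X,Y)$. Then $\tau=L^*$, and Theorem 4 with $q=1$ shows that SVM+ is consistent. This conclusion is unstable.

**Corollary 3.** Suppose that $0<P(Y=1\mid X)<1$ a.s. Let $g$ be any classifier that is continuous $P_X$-almost everywhere and has $R(g)<\frac12$. Take any $\varepsilon>0$ with $(1-\varepsilon)R(g)+\varepsilon<\frac12$. With probability $1-\varepsilon$, let the teacher report $U=(X,Y)$. Otherwise, independently of the example, let the teacher report a fresh example $(X',Y')$ conditioned on $g(X')\ne Y'$. Then SVM+ converges to $g$.

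The inputs and labels are untouched, so the ordinary SVM remains consistent on the same data.

## 5 Conclusion

The weights of SVM+ need not be a small-sample effect. They vanish when the correcting function nearly interpolates. Otherwise, in the worst case, they change the learned classifier by an amount governed by the residual degrees of freedom.

Our results do not dispute the gains of SVM+ on small samples or with particular teachers. The lower bound assumes a fixed correcting kernel, and we have not treated variants of (2.2) with additional free slack variables. For general kernels, we do not know whether $\kappa(n,r_n)\to0$ alone implies consistency.

## A The KKT conditions

Let $v=c/C-\mathbf 1$ and $h_i=\ell(y_if_n(x_i))$. Stationarity in $(\tilde w,\tilde b)$ and complementary slackness give

$$v\in\mathcal D,\qquad r\tilde w=\sum_iv_i\tilde k(u_i,\cdot),\qquad c_i\,\xi_n(u_i)=c_ih_i.$$

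In particular, $\sum_iv_i\xi_n(u_i)=r\|\tilde w\|^2=v^\top Av$. The pair $f\equiv0$, $\xi\equiv1$ is feasible with $J=n$, so at the optimum

$$\|w\|^2\le2nC,\qquad v^\top Av=r\|\tilde w\|^2\le2n. \tag{A.1}$$

As in the proof of the necessary condition of Lapin et al. (2014),

$$\sum_i(1+v_i)h_i=\sum_i\xi_n(u_i)+v^\top Av\ge\sum_ih_i+v^\top Av. \tag{A.2}$$

We also need weak duality. For any feasible $(f,\xi)$ and any $v\in\mathcal D$, we have $\sum_iv_i\xi(u_i)\le\frac r2\|\tilde w\|^2+\frac12v^\top Av$. Therefore

$$J(f,\xi)\ge\sum_i(1+v_i)\,\ell(y_if(x_i))-\tfrac12v^\top Av. \tag{A.3}$$

## B Technical proofs

### B.1 Proof of Lemma 1

Let $m=\lceil\delta n\rceil\le n$ and $N=n+2m$. Extend the sample by independent points $u_{n+1},\dots,u_N$, and let $\hat A$ be the $N\times N$ kernel matrix divided by $r$.

We use only that the law of $\hat A$ is invariant under simultaneous permutations of rows and columns, and that $\mathbb E\operatorname{tr}(I+\hat A)^{-1}\le N\kappa(N,r)$. Both properties survive the addition of $\eta I$ for $\eta>0$. Since $\mathcal D$ is bounded, we may let $\eta\to0$ at the end. So assume that $\hat A$ is invertible.

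Put $S=\{1,\dots,n+m\}$, $T=\{n+m+1,\dots,N\}$, and $t_i=[(\hat A_{SS})^{-1}]_{ii}$ for $i\in S$.

*Step 1: most $t_i$ are small.* Let $W=\hat A^{-1}$, $T'=T\cup\{1\}$ and $\varphi(x)=x/(1+x)$. Block inversion gives $t_1=W_{11}-W_{1T}W_{TT}^{-1}W_{T1}$ and

$$\frac1{[(I+W_{T'T'})^{-1}]_{11}}=1+W_{11}-W_{1T}(I+W_{TT})^{-1}W_{T1}\ge1+t_1.$$

Thus $\varphi(t_1)\le[\varphi(W_{T'T'})]_{11}$. The $m+1$ diagonal entries of $\varphi(W_{T'T'})$ have equal expectations. By eigenvalue interlacing, their sum is at most $\operatorname{tr}\varphi(W)=\operatorname{tr}(I+\hat A)^{-1}$. Since $\min(t,1)\le2\varphi(t)$,

$$\omega:=\mathbb E\min(t_1,1)\le\frac{2N}{m+1}\,\kappa(N,r)\le\frac6\delta\,\kappa_\delta(n,r). \tag{B.1}$$

*Step 2: symmetrization.* Let $z_i$ be the $i$th row of $(\hat A_{SS})^{-1/2}$ if $t_i\le1$, and let $z_i=0$ otherwise. Then $\mathbb E\|z_i\|^2\le\omega$.

Split $\{1,\dots,n\}$ into $\lceil n/m\rceil\le2/\delta$ blocks of size at most $m$. Within a block $G$, match the indices $i\in G$ to distinct indices $i'\in\{n+1,\dots,n+m\}$, and set

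$$Z_G=\sup_{\|\theta\|\le1}\Big|\sum_{i\in G}\big(|\langle z_i,\theta\rangle|-|\langle z_{i'},\theta\rangle|\big)\Big|.$$

Exchanging $i$ with $i'$ preserves the law of $\hat A$. It exchanges $z_i$ with $z_{i'}$, up to an isometry applied to all the vectors. We may therefore multiply the summands by independent uniform signs $\sigma_i$ without changing the law of $Z_G$.

The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) implies that, for every bounded set of vectors $a$,

$$\mathbb E\sup_a\Big|\sum_i\sigma_i|a_i|\Big|^2\le4\,\mathbb E\sup_a\Big|\sum_i\sigma_ia_i\Big|^2.$$

With the triangle inequality, this yields

$$(\mathbb EZ_G^2)^{1/2}\le4\Big(\mathbb E\Big\|\sum_{i\in G}\sigma_iz_i\Big\|^2\Big)^{1/2}\le4\sqrt{|G|\,\omega}.$$

By Minkowski's inequality and Cauchy–Schwarz, $Z=\sum_GZ_G$ satisfies $\mathbb EZ^2\le32\,n\omega/\delta$.

*Step 3: the bound on $v$.* Extend $v\in\mathcal D$ by zeros to $S$, and let $\theta=(\hat A_{SS})^{1/2}v$. Then $\|\theta\|^2=v^\top Av$ and $\langle z_i,\theta\rangle=v_i\,1\{t_i\le1\}$, which vanishes for $i>n$.

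Let $M=\#\{i\le n:t_i>1\}$, so that $\mathbb EM\le n\omega$. Since $\mathbf 1^\top v=0$ and $v\ge-\mathbf 1$,

$$\|v\|_1=2\sum_i[-v_i]_+\le2M+2Z\sqrt{v^\top Av}\le2M+Z^2/\lambda+\lambda\,v^\top Av.$$

The expectation in the lemma is thus at most $34\,n\omega/(\lambda\delta)$, and (B.1) completes the proof. ∎

### B.2 Proof of Theorem 1

Let $v=c/C-\mathbf 1$. Lemma 1 and (A.1) give $\mathbb E\|v\|_1/n\le\Delta/\lambda+2\lambda$. If $\Delta\le1$, take $\lambda=\sqrt\Delta$. Otherwise use $\|v\|_1\le2n$. This proves (3.1).

Let $h_i^0=\ell(y_if_0(x_i))\in[0,2]$. Then $v^\top h^0=v^\top(h^0-\mathbf 1)\le\|v\|_1$. Comparing $f_n$ with $f_0$ in (2.3) and using (A.2), we get

$$\sum_ih_i\le\frac{\|w_0\|^2}{2C}+\sum_ih_i^0+\big(\|v\|_1-v^\top Av\big). \tag{B.2}$$

The last term has expectation at most $n\Delta$ by Lemma 1, and it is also at most $\|v\|_1$.

By (A.1), $\|w\|\le B:=\sqrt{2nC}$. Restricting the offset to $|b|\le1+B$ does not change the set of clipped functions. The Rademacher complexity of the restricted class is at most $(2B+1)/\sqrt n$. Symmetrization and contraction give, for every bounded $q\ge0$ with sample values $q_i$,

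$$\mathbb E\Big[L_q(\bar f_n)-\frac1n\sum_iq_i\,\ell(y_i\bar f_n(x_i))\Big]\le\|q\|_\infty\Big(6\sqrt C+\frac2{\sqrt n}\Big). \tag{B.3}$$

Clipping does not increase the hinge loss. Combining (B.3) for $q=1$ with (B.2) and (2.1) proves the remaining claims. ∎

### B.3 Proof of Lemma 2

First let $\mathcal V=\mathbb R^n$. Put $Q=I+A$ and $B=Q^{-1}$. Let $v=v(t)$ maximize $t^\top v-\frac12v^\top Qv$ over $[-1,1]^n$, and let $G=\{i:|v_i|=1\}$. Optimality along the segment from $0$ to $v$ gives

$$t^\top v\ge v^\top Qv\ge|G|,\qquad\text{hence}\qquad F(t)\ge\tfrac12t^\top v. \tag{B.4}$$

The map $t\mapsto v(t)$ is Lipschitz and piecewise affine. Almost everywhere, its Jacobian is $(Q_{G^cG^c})^{-1}$ padded with zeros. By block inversion this equals $B-E$, where

$$E=B_{\cdot G}(B_{GG})^{-1}B_{G\cdot}.$$

We have $0\preceq E\preceq B\preceq I$ and $\operatorname{rank}E\le|G|$, so $\operatorname{tr}E\le|G|$.

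Let $t$ be uniform on $[-1,1]^n$. Integration by parts in each coordinate gives

$$\mathbb E\,t^\top v=\sum_i\mathbb E\Big[\frac{1-t_i^2}2\,(B_{ii}-E_{ii})\Big]\ge\frac13\operatorname{tr}B-\frac12\,\mathbb E|G|.$$

By (B.4), $\mathbb E\,t^\top v\ge\frac29\operatorname{tr}B$ and $\mathbb EF(t)\ge\frac19\operatorname{tr}B$. We can couple $\sigma$ with $t$ so that $\mathbb E[\sigma\mid t]=t$. Since $F$ is convex, $\mathbb EF(\sigma)\ge\frac19\operatorname{tr}B$.

For general $\mathcal V$, apply this bound to $A+\lambda\Pi$, where $\Pi$ is the projection onto $\mathcal V^\perp$. The inverse $B$ decreases by a matrix of rank at most two and norm at most one, so its trace decreases by at most two. As $\lambda\to\infty$, the maximum over the cube decreases to $F(\sigma)$ by compactness. ∎

### B.4 Proof of Theorem 2

*The distribution.* Let $\mu=\kappa_0/200$. Since $\pi$ is regular and has no atoms, there is an open set $O$ with

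$$e:=2\pi(O)-1\in(0.45\mu,\ 0.5\mu).$$

Let $Y=1$ if $U\in O$ and $Y=-1$ otherwise. Let $S$ be an independent sign with mean $\mu$. Fix distinct inputs $x_+,x_-$, and let $X=x_+$ if $YS=1$ and $X=x_-$ otherwise. Then

$$\mathbb E\big[Y\,1\{X=x_\pm\}\big]=(e\pm\mu)/2.$$

The Bayes classifier labels $x_\pm$ with $\pm1$. Any other labeling has excess error at least $(\mu-e)/2\ge\kappa_0/800$. It suffices to show that no solution has $f(x_+)\ge0\ge f(x_-)$.

We may replace $r_n$ by $\min(r_n,\sqrt n)$. This only enlarges the range of $\gamma$. Moreover, $\operatorname{tr}\tilde K\le n$ and Jensen's inequality give $\kappa(n,\sqrt n)\ge(1+n^{-1/2})^{-1}$, which exceeds $\kappa_0$ for large $n$.

Given $C$ and $\gamma$, put $\theta=r_n/r\in(0,1]$. All events below have probability tending to one and do not depend on $C$ or $\gamma$.

*A constant classifier is cheap.* As a function of $u$, the label is an increasing limit of continuous functions. By universality, there is $\psi\in\tilde{\mathcal H}$ with $\psi(U)\le Y$ and $\mathbb E\psi(U)>0.45\mu$. The pair $f\equiv\theta$, $\xi=1-\theta\psi$ is feasible. By the law of large numbers, its objective is

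$$J=n-\theta\Big(\sum_i\psi(u_i)-\frac{r_n}2\|\psi\|^2\Big)\le n-0.4\,\theta\mu n. \tag{B.5}$$

*The Bayes labeling is expensive.* Let $s=(s_i)$ be the sample values of $S$, and let $A_0=\tilde K/r_n$. Condition on the $u_i$, and apply Lemma 2 to $A_0$ and $\mathcal V=\{\mathbf 1,y\}^\perp$. The function $F$ is 1-Lipschitz for $\|\cdot\|_1$, and $s$ can be coupled with $\sigma$ so that $\mathbb E\|s-\sigma\|_1=\mu n$. Hence

$$\mathbb E[F(s)\mid u_1,\dots,u_n]\ge\tfrac19\big(\operatorname{tr}(I+A_0)^{-1}-2\big)-\mu n.$$

Changing one $s_i$ changes $F$ by at most two. Changing one $u_i$ perturbs $A_0$ by rank at most two, and so changes the trace by at most two. Two applications of the bounded differences inequality give

$$F(s)\ge\kappa_0n/10=20\mu n.$$

Let $v^0$ attain $F(s)$, and put $a=s^\top v^0$. Then $a\ge20\mu n$ and $\frac12(v^0)^\top A_0v^0\le a$. The vector $v=-(2\mu n/a)\,v^0$ belongs to $\mathcal D$ and satisfies

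$$y^\top v=0,\qquad s^\top v=-2\mu n,\qquad\tfrac12v^\top A_0v\le\frac{4\mu^2n^2}a\le0.2\,\mu n.$$

Now suppose that $f(x_+)=p\ge0$ and $f(x_-)=-p'\le0$. Then $y_if(x_i)=\frac{p+p'}2s_i+\frac{p-p'}2y_i$, so

$$\sum_i(1+v_i)\,y_if(x_i)\le\frac{p+p'}2\Big(\sum_is_i+\Big|\sum_iy_i\Big|-2\mu n\Big)\le0.$$

The last step uses the law of large numbers and $\mu+e<2\mu$. Apply (A.3) with $A=\theta A_0$ and $\ell(t)\ge1-t$. Every feasible $\xi$ gives

$$J(f,\xi)\ge n-0.2\,\theta\mu n.$$

This exceeds (B.5), so $f$ is not a solution. ∎

### B.5 Proof of Theorem 3

We first record two bounds on $\kappa$.

Take a subspace of the feature space of dimension $j<n$. Let $T$ be the expected squared distance from the feature vector of $U$ to this subspace. Then $\tilde K=K_1+K_2$, with both terms positive semidefinite, $\operatorname{rank}K_1\le j$ and $\mathbb E\operatorname{tr}K_2=nT$. Each unit vector $z\in\ker K_1$ satisfies $z^\top(I+A)^{-1}z\ge(1+z^\top K_2z/r)^{-1}$. Summing over $n-j$ orthonormal such vectors and applying Cauchy–Schwarz and Jensen's inequality gives

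$$\kappa(n,r)\ge\frac{(1-j/n)^2}{1+T/r}. \tag{B.6}$$

Next, on $N$ points, the optimal value of ridge regression with target $(1,0,\dots,0)$ is

$$[(I+A)^{-1}]_{11}=\min_{g\in\tilde{\mathcal H}}\ (g(u_1)-1)^2+\sum_{i=2}^Ng(u_i)^2+r\|g\|^2.$$

Its expectation is $\kappa(N,r)$. Say that $g$ *isolates* $u_1$ if $g(u_1)=1$ and $g(u_i)=0$ for $2\le i\le N$. If such a $g$ exists with $\|g\|^2\le M$ with probability at least $1-\eta$, then

$$\kappa(N,r)\le\eta+rM. \tag{B.7}$$

Both kernels in the theorem are universal, so by Corollary 1 it remains to estimate $\kappa$.

*Gaussian kernel, lower bound.* The functions

$$e_\alpha(u)=e^{-|u|^2/2\rho^2}\,\frac{u^\alpha}{\rho^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d,$$

form an orthonormal basis of the Gaussian space on any domain with non-empty interior (Steinwart & Christmann, 2008, Section 4.4). For fixed $a>0$, let $p=\lfloor a(d!\,n)^{1/d}\rfloor$. The number of indices with $|\alpha|\le p$ is

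$$j=\binom{p+d}d=(a^d+o(1))\,n,\qquad\text{and}\qquad\log p!=(a+o(1))\Lambda_n.$$

The sum $\sum_{|\alpha|>p}e_\alpha(u)^2$ is the probability that a Poisson variable of mean $|u|^2/\rho^2$ exceeds $p$. It is at most $(|u|^2/\rho^2)^{p+1}/(p+1)!$. For any $\pi$ with bounded support, we therefore have $T\le e^{-(a+o(1))\Lambda_n}$.

Let $0<a'<a<1$. Along any sequence with $\log(1/r_n)\le a'\Lambda_n$, (B.6) gives $\liminf\kappa(n,r_n)\ge(1-a^d)^2$. This settles the case $a^*<1$. Letting $a\to0$ proves the claim that $\kappa\to1$.

*Gaussian kernel, upper bound.* Choose $1<a<a^*$ and $\delta\in(0,1]$ with $1+2\delta<a^d$. For large $n$ we have $N=n+2\lceil\delta n\rceil\le j$. Given $u_2,\dots,u_N$, there is then a polynomial $Q$ of degree at most $p$ that vanishes at these points and has $\max_{[0,1]^d}|Q|=1$.

The inequality of Brudnyi & Ganzburg (1973) states that

$$\max_{[0,1]^d}|Q|\le(4d/|E|)^p\,\sup_E|Q|$$

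for every $E\subseteq[0,1]^d$ of Lebesgue measure $|E|>0$. Hence, for fixed $\eta>0$, we have $|Q(u_1)|>(\eta/4d)^p$ except with probability $O(\eta)$.

A univariate polynomial of degree $p$ that is bounded by one on $[0,1]$ is bounded by $(3+\sqrt8)^p$ on the complex unit disc, by Bernstein's inequality. Its coefficients are thus at most $6^p$ in absolute value. Applying this in each variable bounds the coefficients of $Q$ by $6^{dp}$. The function

$$g(u)=e^{(|u_1|^2-|u|^2)/2\rho^2}\,Q(u)/Q(u_1)$$

isolates $u_1$. Expanding it in the basis $e_\alpha$ gives $\|g\|^2\le p!\,e^{O(p)}=e^{(a+o(1))\Lambda_n}$. By (B.7), $\limsup\kappa_\delta(n,r_n)=O(\eta)$. Since $\eta$ is arbitrary, $\mathcal E=0$.

*Sobolev kernel.* The singular values of the embedding $H^s\to L^2([0,1]^d)$ are $O(i^{-s/d})$ (Edmunds & Triebel, 1996). Since the density is bounded, the span of the first $j$ singular vectors has $T=O(j^{1-2s/d})$. Apply (B.6) with $j=\lfloor an\rfloor$. Taking $a=\frac12$ shows that $\kappa(n,r_n)\to0$ requires $r_n=o(n^{1-2s/d})$. Letting $a\to0$ shows that $\kappa\to1$ when $r_n/n^{1-2s/d}\to\infty$.

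Conversely, let $N=3n$. A smooth bump of radius $\eta N^{-1/d}$ centered at $u_1$ isolates it, except with probability $O(\eta^d)$. Its squared norm is $O(\eta^{d-2s}N^{2s/d-1})$. If $r_n=o(n^{1-2s/d})$, then (B.7) gives $\limsup\kappa(3n,r_n)=O(\eta^d)$ for every $\eta\in(0,1)$. Corollary 1 with $\delta=1$ gives $\mathcal E=0$. ∎

### B.6 Proof of Theorem 4

Take a continuous pair $(f,\xi)$ as in the definition of $\tau$. Approximate both functions uniformly within $\eta$ by elements of $\mathcal H$ and $\tilde{\mathcal H}$, and add $2\eta$ to the second. The resulting pair is a.s. feasible for every $n$, and its two regularization terms are $o(n)$. Hence

$$\limsup_n\tfrac1n\,\mathbb EJ(f_n,\xi_n)\le\tau. \tag{B.8}$$

Fix $q\in\mathcal Q$, and put $M=\|q\|_\infty\ge1$ and $\chi(t)=\min([t]_+,2)$. Feasibility gives $\chi(\xi_n(u_i))\ge\ell(y_i\bar f_n(x_i))$, so

$$J(f_n,\xi_n)\ge\sum_iq_i\,\ell(y_i\bar f_n(x_i))-V,\qquad V=\sum_i(q_i-1)\,\chi(\xi_n(u_i)).$$

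By (B.3) and (B.8), the first claim follows once we show that $\limsup\mathbb EV/n\le0$.

By (A.1), the vector $(\xi_n(u_i))_i$ has the form $\tilde b\mathbf 1+A^{1/2}z$ with $\|z\|^2\le2n$. Let $\mathcal W$ be the span of $\mathbf 1$ and the eigenvectors of $A$ with eigenvalue above $\eta^2$. The vector is within Euclidean distance $\eta\sqrt{2n}$ of $\mathcal W$, and so within $\ell_1$ distance $\sqrt2\,\eta n$. Moreover,

$$j:=\dim\mathcal W\le1+(1+\eta^{-2})\,\mathrm{df},$$

so $j/n\to0$ in probability by (4.1).

For $\zeta\in\mathcal W$, write $\chi(\zeta_i)=\int_0^21\{\zeta_i>t\}\,dt$. Since $\mathbf 1\in\mathcal W$, the sets $\{i:\zeta_i>t\}$ form a class of VC dimension at most $j$. By Sauer's lemma there are at most $(en/j)^j$ of them. Given the $u_i$, this class is fixed, and the variables $q_i-1$ are independent, centered and bounded by $M$. Hoeffding's maximal inequality gives

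$$\frac1n\,\mathbb E[V\mid u_1,\dots,u_n]\le\sqrt2\,\eta M+2M\sqrt{\frac{2j}n\log\frac{en}j}.$$

Take expectations, let $n\to\infty$ using bounded convergence, and then let $\eta\to0$. This proves the first claim.

On $[-1,1]$-valued functions, $L_q(f)=1-\mathbb E[qYf(X)]$ is affine and weakly continuous. Every weak limit point of $\mathbb E\bar f_n$ therefore has $L_q\le\tau$ for all $q\in\mathcal Q$.

If $g$ is the only such function, weak compactness implies that $\mathbb E\bar f_n$ converges weakly to $g$. The last claim follows from $1\{\operatorname{sign}f_n\ne g\}\le1-g\bar f_n$. ∎

### B.7 Proof of Corollary 2

Let $p=P(Y=1)$. Take $f\equiv1$ and a continuous $\xi$ that equals $0$ on the support of $U$ given $Y=1$ and equals $2$ on the other support. This shows $\tau\le2(1-p)$.

Let $f:\mathcal X\to[-1,1]$ have essential infimum $a$. For $\eta>0$, the set $B=\{f\le a+\eta\}$ has positive probability under both classes. The weight $q=1\{X\in B\}/P(X\in B\mid Y)$ belongs to $\mathcal Q$ by conditional independence. Letting $\eta\to0$ gives

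$$L_+(f)\ge p(1-a)+(1-p)(1+a)=1-(2p-1)a.$$

Thus $L_+(f)\le\tau$ forces $a=1$, and Theorem 4 applies. ∎

### B.8 Proof of Corollary 3

Let $E=\{(x,y):g(x)\ne y\}$ and $e=\pi(E)=(1-\varepsilon)R(g)+\varepsilon<\frac12$.

Choose continuous $f^{(j)}:\mathcal X\to[-1,1]$ converging to $g$ almost everywhere, and put

$$\xi^{(j)}(x,y)=\max\big\{1-yf^{(j)}(x),\ 2\,[1-j\operatorname{dist}((x,y),E)]_+\big\}.$$

The first term covers the loss when the teacher reports the true example. The second equals $2$ whenever the teacher does not. So the pair is feasible. Since $g$ is continuous almost everywhere, $\xi^{(j)}\to2\cdot1_E$ holds $\pi$-almost everywhere. Hence $\tau\le2e$.

Let $f:\mathcal X\to[-1,1]$ and $a=\operatorname{ess\,sup}|f|$. Both labels occur at almost every input, so $B=\{Yf(X)\le-a+\eta\}$ has positive probability for each $\eta>0$. Given $U=u\in E$, the report is a fresh example with probability $\varepsilon/e$. Therefore $P(B\mid U)\ge\varepsilon P(B)$ on $\{U\in E\}$.

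Define $q=1_B/P(B\mid U)$ on $\{U\in E\}$ and $q=1$ elsewhere. Then $q\in\mathcal Q$. On $\{U\notin E\}$ we have $Y=g(X)$. Letting $\eta\to0$,

$$L_+(f)\ \ge\ e(1+a)+\mathbb E\big[(1-g(X)f(X))\,1\{U\notin E\}\big]\ \ge\ 1-(1-2e)a\ \ge\ 2e.$$

If $L_+(f)\le\tau$, equality holds throughout. This forces $a=1$ and $f(X)=g(X)$ a.s. on $\{U\notin E\}$. That event has positive conditional probability given almost every input, so $f=g$ almost everywhere. Theorem 4 applies. ∎

## References

Bokov, V., Schmitt, S., Dunjko, V., and Wang, H. Quantifying the value of privileged information using a PAC-Bayesian approach. arXiv:2609.12891, 2026.

Brudnyi, Yu. A. and Ganzburg, M. I. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 7, 1973.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

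Edmunds, D. E. and Triebel, H. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.

Fan, Y., Lyu, S., Ying, Y., and Hu, B.-G. Learning with average top-$k$ loss. *NIPS*, 2017.

Hastie, T. and Tibshirani, R. *Generalized Additive Models*. Chapman and Hall, 1990.

Lapin, M., Hein, M., and Schiele, B. Learning using privileged information: SVM+ and weighted SVM. *Neural Networks*, 53:95–108, 2014. arXiv:1306.3161.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Pechyony, D. and Vapnik, V. On the theory of learning with privileged information. *NIPS*, 2010.

Provodin, D., van den Akker, B., Katsimerou, C., Kaptein, M., and Pechenizkiy, M. Rethinking knowledge transfer in learning using privileged information. arXiv:2408.14319, 2024.

Serra-Toro, C., Traver, V. J., and Pla, F. Exploring some practical issues of SVM+: Is really privileged information that helps? *Pattern Recognition Letters*, 42, 2014.

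Sharoni, M. and Sabato, S. On the capacity limits of privileged ERM. *AISTATS*, 2023.

Staib, M. and Jegelka, S. Distributionally robust optimization and generalization in kernel methods. *NeurIPS*, 2019.

Stein, C. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

Vapnik, V. and Vashist, A. A new learning paradigm: Learning using privileged information. *Neural Networks*, 22:544–557, 2009.

Zhang, T. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32, 2004.

Zhu, J.-J., Jitkrittum, W., Diehl, M., and Schölkopf, B. Kernel distributionally robust optimization. *AISTATS*, 2021.
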